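# Pruning After Training Needs One Neuron per Sample in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks are often trained wide and pruned afterwards, even when a much smaller network represents the target. We ask how wide the dense network must be for this to work. We answer the question, up to logarithmic factors, for sparse Gaussian index models with fewer samples than dimensions.

Suppose that the link has generative exponent $k\ge2$, and that any basis-independent algorithm trains a network of first-layer width $m$ on $n$ samples. We prove that saliency-based pruning retains the support of a flat $s$-sparse direction no better than random pruning unless $\min(m,n)=\tilde\Omega(s^k)$. The bound is unconditional and allows any depth, loss and training time. One gradient step on a ReLU network, followed by a suitable score, attains it. For $k=2$ and $s\ll\sqrt d$, the sample complexity therefore drops from $\tilde\Theta(d)$ to $\tilde\Theta(s^2)$ as the width crosses $s^2$. We also determine the minimax pruning error under $\ell_q$-sparsity, extend the $s^k$ barrier to low-degree tests on the whole weight matrix, and show that even unrestricted data-free pruning needs width $\Omega(s)$.

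## 1 Introduction

The usual pruning pipeline trains a dense network, scores its connections, and removes those with low scores [HPTD15, FC19]. Its cost is driven by the size of the dense network.

Vural and Erdogdu [VE24] showed that pruning *before* training learns sparse index models efficiently. For a direction of sparsity $s=d^\alpha$ and a link with information exponent $k^\star$, their method uses $\tilde O(s^{k^\star})$ samples and width $d^\varepsilon$, for any $\varepsilon>0$. It finds the relevant coordinates by evaluating gradients at points aligned with the standard basis. They contrast this with basis-independent methods, such as gradient descent from a Gaussian initialization, which cannot benefit from sparsity.

The usual pipeline falls between these two cases. Its training phase is basis-independent, but its pruning phase is not. A dense network that predicts no better than chance might still hold the support in its weights. This leads to our question:

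> *How wide must a dense network be for its trained weights to reveal what to prune?*

We show that it needs about one neuron for each sample that the pruning rule is to benefit from. Our contributions are as follows.

- Theorem 3.1 bounds the probability that any saliency rule keeps a given coordinate after any basis-independent training. The leading term depends on the width and the sample size only through their minimum.
- Theorem 5.1 matches this bound with one gradient step. Theorem 5.2 deduces the minimax pruning error on the soft-sparse classes of [VE24], for single-index and multi-index models.
- Theorems 5.3 and 5.4 treat rules that process all weights jointly. Low-degree tests still need width $\tilde\Omega(s^k)$, and arbitrary rules need width $\Omega(s)$.

### 1.1 Related Work

**Sparse index models.** Damian et al. [DPLB24] introduced the generative exponent $k\le k^\star$. For exactly sparse single-index models with $s=o(\sqrt d)$, Chen et al. [CWL+25] improved the rate of [VE24] to $\tilde O(s^k)$ and proved a matching statistical query lower bound. Both algorithms use the basis while they have access to the data. We show that this sample size is not enough for a narrow network when the basis enters only afterwards.

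**Rotation invariance.** Rotation-invariant algorithms are known to be suboptimal on sparse targets [Ng04, LZA21, WKJA24, GYWB26]. These results concern the trained predictor. They cannot exclude successful pruning, as Theorem 5.1 shows.

**Why train large networks.** Kumar, Luo and Sellke [KLS24] relate the success of a mask to its mutual information with the data. Edelman et al. [EGK+23] view width as parallel search for sparse parities. Closest in spirit are Brown, Bun and Smith [BBS22], who use streaming memory lower bounds to explain why large models help before compression; see also [GHPS26] for sparse PCA. In our setting, memory, precision and the number of passes are unlimited. To our knowledge, no width threshold was known in this setting.

**Techniques.** We use the Gaussian decomposition of Bauerschmidt and Bodineau [BB19], and a version of Fathi's higher-order Stein argument [Fat21] that tolerates approximately matching moments. Our score is a Hermite version of diagonal thresholding [JL09].

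## 2 Preliminaries

**Notations.** We write $A_{i*}$ and $A_{*j}$ for rows and columns, and $A|_{\mathcal J}$ for $A$ with the rows outside $\mathcal J$ set to zero. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the operator norm. We write $He_l$ for the probabilists' Hermite tensor of order $l$. Tildes hide powers of $\log d$. Constants $c,C>0$ depend only on $(k,r)$ unless stated otherwise.

**Statistical model.** The data $(X,y)\in\mathbb R^{n\times d}\times\mathbb R^n$ consist of independent samples
$$x_t\sim\mathcal N(0,I_d),\qquad h_t=V^\top x_t,\qquad y_t\sim\pi(\cdot\mid h_t).$$
Here $V\in\mathbb R^{d\times r}$ satisfies $V^\top V=I_r$, and $\pi$ is any Markov kernel. This includes $y_t=\sigma^*(V^\top x_t)+\epsilon_t$, with or without noise. For $r=1$ we write $v$ for $V$, and call $v$ *flat $s$-sparse* if it has $s$ nonzero entries, each equal to $\pm s^{-1/2}$. The soft-sparse class of [VE24] is
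$$\mathcal V_{q,s}=\Big\{V:\ V^\top V=I_r,\ \ \sum_i\|V_{i*}\|^q\le r^{q/2}s^{1-q/2}\Big\},\qquad q\in[0,2),$$
with the convention $0^0=0$.

**Definition 2.1 (Generative exponent).** The generative exponent $k$ is the least $l\ge1$ for which $\mathbb E[He_l(h_1)\mid y_1]$ is not almost surely zero.

We assume $2\le k<\infty$. For $r=1$, every nonconstant even polynomial link has $k=2$ [DPLB24]. The case $k=r=1$ needs no width, since one can threshold the single vector $\sum_t f(y_t)x_t$ for a suitable bounded $f$.

**Training and pruning.** A training algorithm of width $m$ is a randomized map from $(X,y)$ to $(W,\theta)$. The matrix $W\in\mathbb R^{m\times d}$ is the first layer. The variable $\theta$ holds everything else and may lie in any standard Borel space.

**Definition 2.2 (Basis independence).** The algorithm is basis-independent if, for every orthogonal $Q$, its output on $(XQ,y)$ has the law of $(WQ,\theta)$, where $(W,\theta)$ is its output on $(X,y)$.

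Gradient descent and SGD satisfy this for any network whose fully connected first layer has a rotation-invariant initialization. Any loss, momentum, weight decay and number of epochs are allowed. Besides the later layers, $\theta$ may contain the labels, all activations, and $XX^\top$.

**Definition 2.3 (Saliency rule).** A saliency rule gives input $i$ the score $\psi(W_{*i},\theta)$, for a measurable real function $\psi$. It keeps the set $\mathcal J$ of the $M$ inputs with the highest scores, breaking ties uniformly at random.

Every column norm is such a score. Column sums of the SNIP and GraSP scores [LAT19, WZG20] are also covered, after appending a gradient or a Hessian-gradient product to $W$. This only doubles $m$.

## 3 Limitations of Narrow Networks: An Unconditional Lower Bound

Our lower bounds hold under the condition
$$\delta:=\frac{n+m}{d}\le\frac{c}{\log^2d}.\tag{3.1}$$

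**Theorem 3.1.** *Assume (3.1). For every basis-independent algorithm, every saliency rule, every $V$ and every $i\in[d]$,*
$$\mathbb P(i\in\mathcal J)\le\frac Md+C\sqrt{(m\wedge n)\big(\|V_{i*}\|^2\log d\big)^k}+C\delta^{1/6}.$$

The first term is what random pruning achieves. Thus, for flat $s$-sparse $v$,
$$m\wedge n=o\big((s/\log d)^k\big)\quad\Longrightarrow\quad\mathbb E\|v|_{\mathcal J}\|^2\le M/d+o(1).$$

Retraining cannot repair this. If $\sigma^*$ is centered with unit variance, its Hermite expansion shows that every function of $x|_{\mathcal J}$ has excess squared risk at least $1-\|v|_{\mathcal J}\|^{2k^\star}$. Likewise, an iterative scheme that removes 20% of the inputs in its first round loses at least $20\%-o(1)$ of the expected signal mass in that round.

Some restriction on $n$ is necessary. With $\tilde O(d)$ samples and unlimited computation, one can estimate $v$ [DPLB24] and store it in a single neuron.

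## 4 Training Procedure: Gradient Descent as Storage

**Intuition.** Theorem 3.1 suggests that a trainer can do little better than store $m$ samples. The gradient of a ReLU neuron is a combination of the inputs on which it fires. A neuron that fires on exactly one input therefore stores that input.

To read the support from stored inputs, each model direction must be visible at order $k$.

**Assumption 4.1.** For every unit $a\in\mathbb R^r$, $\mathbb E[He_k(\langle a,h_1\rangle)\mid y_1]$ is not almost surely zero.

This is automatic for $r=1$, and it is used only for upper bounds. Taking signs of these conditional expectations and using compactness of the sphere, we obtain functions $f_1,\dots,f_L$ bounded by one such that
$$\min_{\|a\|=1}\ \max_{\ell\le L}\ \big|\mathbb E f_\ell(y_1)He_k(\langle a,h_1\rangle)\big|>0.\tag{4.1}$$

**Algorithm 1 (Train, then prune).**

1. Use the first $n_0=n\wedge\lfloor m/(32\log d)\rfloor$ samples. Define $b$ by $\mathbb P(\mathcal N(0,1)>b)=1/(4n_0)$.
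2. Initialize $\hat y(x)=b_0+\sum_{j\le m}\mathrm{ReLU}(\langle w_j,x\rangle-b)$ with independent $w_j\sim\mathcal N(0,I_d/d)$ and $b_0\sim\mathcal N(0,1)$. Put $\Delta_t=y_t-\hat y(x_t)$.
3. Take one first-layer gradient step on $\frac1{2n_0}\sum_t\Delta_t^2$, with step size $n_0$ and weight decay $1/n_0$. This gives
$$W_{j*}=\sum_{t\le n_0}\Delta_t\,\mathbf 1\{\langle w_j,x_t\rangle>b\}\,x_t.$$
Let $\theta$ record the labels, the residuals and the firing pattern.
4. For each $t$, pick a neuron $j(t)$ that fired on $x_t$ alone. If this is impossible, set all scores to zero. Otherwise use
$$\psi(W_{*i},\theta)=\max_{\ell\le L}\Big|\frac1{n_0}\sum_{t\le n_0}f_\ell(y_t)\,He_k\big(W_{j(t)i}/\Delta_t\big)\Big|.$$

Lines 1–3 are basis-independent, and Line 4 defines a saliency rule.

## 5 Main Results

### 5.1 The Width Threshold for Saliency Rules

In this subsection, constants may also depend on $\pi$, and $d$ is sufficiently large.

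**Theorem 5.1.** *Suppose that Assumption 4.1 holds and $\log^{k+3}d\le m\wedge n\le d$. With probability at least $1-1/d$, Algorithm 1 keeps every $i$ with*
$$\|V_{i*}\|^2\ge C\max\Big\{\Big(\frac{\log^2d}{m\wedge n}\Big)^{1/k},\ \frac1M\Big\}.$$

Together with Theorem 3.1, this determines how much of $V$ is lost by the best pipeline.

**Theorem 5.2.** *In addition, assume (3.1) and $(m\wedge n)^{1/k}\le M\le d/2$. Fix $q\in[0,2)$ and $\alpha\in(0,1)$, and put $s=d^\alpha$. Then*
$$\inf\ \sup_{V\in\mathcal V_{q,s}}\mathbb E\,\|V|_{\mathcal J^c}\|^2=\tilde\Theta\bigg(1\wedge\Big(\frac{s}{(m\wedge n)^{1/k}}\Big)^{1-q/2}\bigg),$$
*where the infimum is over basis-independent algorithms of width $m$ and saliency rules.*

As an example, take $\sigma^*=He_2/\sqrt2$ and a flat $s$-sparse $v$ with $\alpha<1/2$. At width $\tilde O(s^2)$, pruning after training succeeds with $\tilde O(s^2)$ samples, which is the rate of [VE24]. At width $o(s^2/\log^2d)$, it needs $\tilde\Omega(d)$ samples. With $\tilde O(d)$ samples, a spectral method of width one already succeeds [DPLB24]. So there is no gradual exchange of width for data. Pruning before training attains the better rate at width $d^\varepsilon$.

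### 5.2 Beyond Saliency Rules

A pruner could also compare columns, for instance by running sparse PCA on $W$. We study this for $r=1$, beginning with the low-degree framework [KWB19]. Let $\mathbb P_1$ denote the experiment in which $v$ is a uniformly random flat $s$-sparse vector. Let $\mathbb P_0$ denote the experiment in which $v$ is uniform on the sphere.

**Theorem 5.3.** *Assume (3.1), $s\le\sqrt d$, $D^2m\le cd$, and*
$$\kappa:=D^2m^{1/k}(\log d)/s\le c.$$
*For every basis-independent algorithm there is an event $\mathcal E$, of probability at least $1-C\delta^{1/4}$ in both experiments, with the following property. If $F(W,\theta)\in L^2(\mathbb P_0)$ is a polynomial of degree at most $D$ in $W$, with coefficients depending arbitrarily on $\theta$, then*
$$\big(\mathbb E_1[F\mid\mathcal E]-\mathbb E_0[F\mid\mathcal E]\big)^2\le C\kappa\operatorname{Var}_0(F\mid\mathcal E).$$

Below width $s^k$, up to logarithms, tests of polylogarithmic degree thus cannot separate a sparse target from a dense one. With unlimited computation, a smaller obstruction remains.

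**Theorem 5.4.** *Let $\mathcal S$ be a uniformly random set of $s$ coordinates, and let $v$ be a uniform unit vector supported on $\mathcal S$. Assume (3.1) and $m=o(s)$, and fix $\varepsilon>0$. For every basis-independent algorithm and every rule $\mathcal J=\mathcal J(W,\theta)$ with $|\mathcal J|\le d^{1-\varepsilon}$, we have $\mathbb E\|v|_{\mathcal J}\|^2\to0$.*

This is tight up to logarithms for $s\le d^{1-\varepsilon}$. Store $m\gg s\log d$ samples as the rows of $W$. For a suitable bounded $f$, the mean $\mathbb Ef(y_1)He_k(\langle u,x_1\rangle)$ is a nonzero multiple of $\langle u,v\rangle^k$. Median-of-means estimates it within $o(1)$, uniformly over a $1/d$-net of $s$-sparse unit vectors $u$. The support of the $u$ with the largest absolute estimate retains mass $1-o(1)$.

## 6 Technicalities Around the Lower Bound

By symmetry, training amounts to choosing $m$ linear combinations of the inputs and of fresh noise, using only $(XX^\top,y)$. After whitening, column $i$ looks like $v_i\xi+\sqrt{1-v_i^2}\,g$. Here $g$ is Gaussian and $\xi\in\mathbb R^m$ lists the scaled overlaps of these combinations with $v$. We must control the conditional law of $\xi$ for every choice that the trainer could make.

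**First Technical Difficulty.** Given the labels alone, the variables $h_t$ are independent. The Gram matrix couples them like the spins of a spin glass, and for noiseless links their law can be discrete. We show that adding Gaussian noise of variance $O(\log d)$ makes an approximation of this law strongly log-concave. The resulting Poincaré inequality passes to all projections at once, so no union bound over subspaces is needed. The term $g$ supplies the noise.

**Second Technical Difficulty.** To reach the exponent $k$, the conditional moments of orders below $k$ must be nearly Gaussian in Frobenius norm. A direct second-moment bound stops at $n\approx\sqrt d$. A parity cancellation extends it to $n=o(d)$.

## 7 Discussion

Basis-independent training does not know the basis in which it will be pruned. With fewer samples than dimensions and $k\ge2$, storing raw samples is then an optimal use of width for saliency pruning, up to logarithms. We note three limitations.

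- For $k\ge3$ and $d\lesssim n\ll d^{k/2}$, a lower bound would need a computational restriction on training. We leave this range open.
- Theorem 5.3 is evidence about polynomial-time rules, not a hardness proof. Our upper bound uses a score tailored to the link, and we do not claim that plain magnitudes attain it.
- Adam, $\ell_1$ penalties, diagonal-Hessian scores and retraining under a mask combine the basis with the data. They fall outside our definitions and may need less width.

## References

- [BB19] R. Bauerschmidt, T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.
- [BBS22] G. Brown, M. Bun, A. Smith. Strong memory lower bounds for learning natural models. *COLT*, 2022.
- [CWL+25] S. Chen, B. Wu, M. Lu, Z. Yang, T. Wang. Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. *ICLR*, 2025; arXiv:2606.15219.
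- [DEL92] P. Diaconis, M. Eaton, S. Lauritzen. Finite de Finetti theorems in linear models and multivariate analysis. *Scand. J. Statist.*, 1992.
- [DPLB24] A. Damian, L. Pillaud-Vivien, J. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
- [EGK+23] B. Edelman, S. Goel, S. Kakade, E. Malach, C. Zhang. Pareto frontiers in neural feature learning: data, compute, width, and luck. *NeurIPS*, 2023.
- [Fat21] M. Fathi. Higher-order Stein kernels for Gaussian approximation. *Studia Math.*, 2021; arXiv:1812.02703.
- [FC19] J. Frankle, M. Carbin. The lottery ticket hypothesis. *ICLR*, 2019.
- [GHPS26] S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
- [GYWB26] A. Ghosh, B. Yu, M. Warmuth, P. Bartlett. Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967.
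- [HPTD15] S. Han, J. Pool, J. Tran, W. Dally. Learning both weights and connections for efficient neural network. *NeurIPS*, 2015.
- [JL09] I. Johnstone, A. Lu. On consistency and sparsity for principal components analysis in high dimensions. *JASA*, 2009.
- [KLS24] T. Kumar, K. Luo, M. Sellke. No free prune. arXiv:2402.01089.
- [KWB19] D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing. arXiv:1907.11636.
- [LAT19] N. Lee, T. Ajanthan, P. Torr. SNIP: single-shot network pruning based on connection sensitivity. *ICLR*, 2019.
- [LZA21] Z. Li, Y. Zhang, S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? *ICLR*, 2021.
- [Ng04] A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.
- [VE24] N. M. Vural, M. A. Erdogdu. Pruning is optimal for learning sparse features in high-dimensions. arXiv:2406.08658.
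- [WKJA24] M. Warmuth, W. Kotłowski, M. Jones, E. Amid. Noise misleads rotation invariant algorithms on sparse targets. arXiv:2403.02697.
- [WZG20] C. Wang, G. Zhang, R. Grosse. Picking winning tickets before training by preserving gradient flow. *ICLR*, 2020.

## A Preliminaries for Proofs

**Additional Notation.** Put $N=n+m$. The letters $g,g'$ denote fresh standard Gaussian arrays, and $\gamma$ denotes their law. Let $\mathcal LF=\langle x,\nabla F\rangle-\Delta F$.

For a symmetric tensor $T$ of order $l$, the polynomial $F_T=\langle T,He_l\rangle/l!$ satisfies
$$\mathbb E_\gamma F_T^2=\|T\|^2/l!,\qquad\mathcal LF_T=lF_T,\qquad\partial_iF_T=F_{T[e_i]}.$$
If $\Pi\Pi^\top=I$, then $He_l(\Pi x)=\Pi^{\otimes l}He_l(x)$. Also, $\mathbb EHe_l(tx+\sqrt{1-t^2}g)=t^lHe_l(x)$.

For a random vector $\eta$, let $\Lambda_l=\sup_{\|T\|=1}\|F_T(\eta)\|_{L^2}$, with $\Lambda_0=1$ and $\Lambda_l=0$ for $l<0$. The derivative identity gives
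$$\|\nabla^jF_T(\eta)\|_{L^2}\le\Lambda_{l-j}\|T\|.\tag{A.1}$$

We say that $\eta$ has Poincaré constant $K$ if $\operatorname{Var}F(\eta)\le K\,\mathbb E\|\nabla F(\eta)\|^2$ for smooth $F$. By the Brascamp–Lieb inequality, this holds for a density $e^{-\Psi}$ with $\nabla^2\Psi\succeq I/K$.

The next comparison is classical [DEL92]. We prove the form that we need.

**Lemma A.1.** *Let $Z$ be $\sqrt d$ times an $N'\times p$ block of a Haar orthogonal matrix, where $p\le r+2$ and $1\le N'\le cd$. Put $a=N'+p+1$. The density $f$ of $Z$ relative to $\gamma$ satisfies*
$$1-\|Z^\top Z-aI\|^2/d\le f(Z)\le1+CN'/d.$$
*In particular, the total variation distance and the $\chi^2$ divergence from $\gamma$ are at most $CN'/d$.*

*Proof.* The Lebesgue density of $Z$ is proportional to $\det(I-Z^\top Z/d)^{(d-a)/2}$ on $Z^\top Z\prec dI$. Hence $f=w/\mathbb E_\gamma w$, where
$$w=\exp\sum_j\big(\phi(\lambda_j)-\phi(a)\big),\qquad\phi(\lambda)=\frac{d-a}2\log\Big(1-\frac\lambda d\Big)+\frac\lambda2,$$
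the $\lambda_j$ are the eigenvalues of $Z^\top Z$, and $w=0$ outside the support.

The function $\phi$ is maximized at $a$, and $\phi''\ge-2/d$ on $[0,d/2]$. Therefore $1\ge w\ge1-\sum_j(\lambda_j-a)^2/d$. If some $\lambda_j>d/2$, this lower bound is negative and holds trivially. Finally, $\mathbb E_\gamma\|Z^\top Z-aI\|^2\le CN'$. ∎

**Lemma A.2.** *A basis-independent algorithm can be realized as follows. Let $G=XX^\top/d$, and let $U\in\mathbb R^{N\times d}$ be a uniform matrix with orthonormal rows, independent of $G$. Then*
$$X=\sqrt d\,G^{1/2}U_{[n]},\qquad W=AU,$$
*where $U_{[n]}$ denotes the first $n$ rows, and $(A,\theta)$ is generated from $(G,y)$ using independent randomness.*

*Proof.* Write $X=X_0Q$, with $X_0=\sqrt d\,[G^{1/2},0]$ and an independent Haar matrix $Q$. The output can be generated as $([A_1,B]Q,\theta)$, where $([A_1,B],\theta)$ is the output on $(X_0,y)$ and $B$ has $d-n$ columns.

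Rotations of the last $d-n$ coordinates fix $X_0$. We may therefore replace $B$ by $BQ'$, with an independent Haar matrix $Q'$, and hence by $[(BB^\top)^{1/2},0]Q'$. The matrix $\operatorname{diag}(I_n,Q')Q$ is Haar, is independent of $G$, and has the same first $n$ rows as $Q$. Let $U$ be its first $N$ rows, and let $A=[A_1,(BB^\top)^{1/2}]$. ∎

From now on, put
$$z=\sqrt d\,UV,\qquad h=XV=G^{1/2}z_{[n]},\qquad\omega=(G,y,A,\theta).$$
Then $\omega$ is generated from $z$ using randomness independent of $U$. The law of $(z,\omega)$ does not depend on $V$.

## B The Conditional Law of the Overlaps

### B.1 Moments of Low Order

**Lemma B.1.** *For a unit $a\in\mathbb R^r$ and $1\le l<k$, we have $\mathbb E\big\|\mathbb E[He_l(za)\mid\omega]\big\|\le C\sqrt\delta$.*

*Proof.* We may take $V$ uniformly random. Put $v=Va$ and $\Phi(v)=He_l(\sqrt dv)-\mathbb EHe_l(\sqrt dv)$. Given $(X,y)$, the matrix $V$ is independent of $(U,\omega)$. Thus
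$$\mathbb E[He_l(za)\mid U,\omega]=U^{\otimes l}\,\mathbb E[\Phi(v)\mid X,y]+\mathbb EHe_l(za).$$
The last term has norm at most $C\sqrt\delta$, by Cauchy–Schwarz and the $\chi^2$ bound in Lemma A.1. It remains to prove
$$\mathbb E\big\|\mathbb E[\Phi(v)\mid X,y]\big\|\le C\sqrt{n/d}.\tag{B.1}$$

The left side is the supremum of $\mathbb E\langle F(X,y),\Phi(v)\rangle$ over continuous $F$ with $\|F\|\le1$. It is therefore enough to prove (B.1) with $X$ replaced by $uX+\sqrt{1-u^2}g$, uniformly in $u\in(0,1)$.

After this replacement, one sample has the following square-integrable likelihood ratio against the product of its marginals:
$$L_V=1+\sum_{j\ge k}\frac{u^j}{j!}\langle\zeta_j(y_1),He_j(V^\top x_1)\rangle,\qquad\zeta_j=\mathbb E[He_j(h_1)\mid y_1].$$
By Jensen's inequality, $\mathbb E\|\zeta_j\|^2/j!\le\binom{j+r-1}j$. Let $V'$ be an independent copy of $V$, and put $S=V^\top V'$ and $\beta=\|S\|_{\rm op}$. Then $\langle L_V,L_{V'}\rangle=1+\sum_{j\ge k}\varphi_j(S)$, where $\varphi_j$ is homogeneous of degree $j$ and $|\varphi_j(S)|\le\binom{j+r-1}j\beta^j$.

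By a change of measure and Cauchy–Schwarz, the square of the left side of (B.1) is at most
$$\mathbb E\Big[K\Big(1+\sum_{j\ge k}\varphi_j(S)\Big)^n\Big],\qquad K=\langle\Phi(v),\Phi(v')\rangle.\tag{B.2}$$

With $t=\langle v,v'\rangle$, Mehler's formula gives
$$\sum_j\frac{w^j}{j!}\big\langle He_j(\sqrt dv),He_j(\sqrt dv')\big\rangle=(1-w^2)^{-d/2}\exp\Big(d\,\frac{wt-w^2}{1-w^2}\Big).$$
Apply Cauchy's estimate on $|w|=d^{-1/2}$. Since $|t|\le\beta$ and $\mathbb Ee^{2\sqrt d|t|}\le C$, centering yields $|K|\le Cd^{l/2}e^{2\sqrt d\beta}$.

Now expand the power in (B.2). The constant term contributes nothing, because $\mathbb EK=0$. A product of $p\ge1$ nonconstant factors has degree $j\ge pk\ge l+2p-1$. The symmetry $V'\mapsto-V'$ multiplies $K$ by $(-1)^l$, so the terms with $j-l$ odd cancel. Every remaining term has $j\ge l+2p$.

For $\beta\le1/2$, the identity $\sum_j\binom{j+r-1}j2^{-j}=2^r$ bounds the absolute sum of the remaining terms by
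$$\sum_{p\ge1}\binom np(2\beta)^{l+2p}2^{rp}=(2\beta)^l\big((1+C_1\beta^2)^n-1\big),\qquad C_1=2^{r+2}.$$
For $\beta>1/2$, that sum is at most $(1-\beta)^{-rn}-1\le(1-\beta^2)^{-4rn}-1$. In both cases it is at most
$$(2\beta)^l\big((1-\beta^2)^{-C_1n}-1\big)\le Cn\beta^{l+2}(1-\beta^2)^{-C_1n}.$$

By Lemma A.1 and its density formula, $S$ has density at most $Cd^{r^2/2}(1-\beta^2)^{(d-2r-1)/2}$. As $n\le cd$, the quantity (B.2) is at most
$$Cn\,d^{(l+r^2)/2}\int_{\mathbb R^{r\times r}}\beta^{l+2}e^{2\sqrt d\beta-d\beta^2/4}\,dS\le\frac{Cn}d,$$
where the last step rescales $S$ by $\sqrt d$. ∎

### B.2 A Poincaré Inequality

The following argument is that of [BB19].

**Lemma B.2.** *Let $h=(h_1,\dots,h_n)$ have law proportional to $e^{\langle h,Kh\rangle/2}\prod_t\lambda_t(dh_t)$. Suppose that each $\lambda_t$ is supported in $\{\|h_t\|\le R\}$, and that $K$ is symmetric with $\|K\|_{\rm op}\le1/(4R^2)$. Then $\operatorname{Cov}(h)\preceq2R^2I$.*

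*Proof.* Add $I/(4R^2)$ to $K$ and compensate in the measures $\lambda_t$. We may thus assume $0\preceq K\preceq I/(2R^2)$. Put $b=K^{1/2}h+g$.

Given $b$, the blocks $h_t$ are independent, so $\operatorname{Cov}(h\mid b)\preceq R^2I$. The negative log-density of $b$ has Hessian $I-K^{1/2}\operatorname{Cov}(h\mid b)K^{1/2}\succeq I/2$. Hence $b$ has Poincaré constant $2$.

For a unit $u$, the gradient of $\mathbb E[\langle u,h\rangle\mid b]$ is $K^{1/2}\operatorname{Cov}(h\mid b)u$, whose squared norm is at most $R^2/2$. The law of total variance gives $\operatorname{Var}\langle u,h\rangle\le2R^2$. ∎

Let $\mathbb P'$ be the law of $(z,\omega)$ when $z$ is standard Gaussian and $\omega$ is generated from $z$ as before. Choose $R^2=C_0\log d$ so that the event $E_R=\{\max_t\|h_t\|\le R\}$ satisfies $\mathbb P(E_R^c)\le d^{-k-1}$. Let $\mu_\omega$ and $\nu_\omega$ be the laws of $z$ given $\omega$ and $E_R$, under $\mathbb P$ and $\mathbb P'$ respectively. Put $\sigma=4R$ and $\tau=(1+\sigma^2)^{-1/2}$.

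**Proposition B.3.** *Assume (3.1) and fix a unit $a\in\mathbb R^r$. There is a set $\mathcal G$ with $\mathbb P(\omega\notin\mathcal G)\le C\delta^{1/4}$ such that, for $\omega\in\mathcal G$:*

1. *We have $\mu_\omega\le(1+2\sqrt\delta)\nu_\omega$.*
2. *For every $\Pi\in\mathbb R^{p\times N}$ with orthonormal rows, the vector*
$$\eta=\tau\Pi za+\sqrt{1-\tau^2}\,g,\qquad z\sim\nu_\omega,$$
*has Poincaré constant $2$, and $\|\mathbb EHe_l(\eta)\|\le C\delta^{1/4}$ for $1\le l<k$.*

*Proof.* **The set $\mathcal G$.** By Lemma A.1, $d\mathbb P/d\mathbb P'=f(z)\le\bar f:=1+C\delta$. Moreover,
$$\mathbb E'\big[\mathbf 1_{E_R}(\bar f-\mathbb E_{\nu_\omega}f)\big]\le\mathbb E'[\bar f-f]=C\delta.$$
By Markov's inequality, $\mathbb E_{\nu_\omega}f\ge\bar f-\sqrt\delta$ outside a set of $\mathbb P$-probability $C\sqrt\delta$. Since $d\mu_\omega/d\nu_\omega=f/\mathbb E_{\nu_\omega}f$, this gives item 1.

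Next, $\|He_l(za)\|\le Cd^{l/2}$ under $\mathbb P$. Lemma B.1, the bound on $\mathbb P(E_R^c)$ and Markov's inequality show that, with probability $1-C\delta^{1/4}$,
$$\mathbb P(E_R\mid\omega)\ge\tfrac12,\qquad\|\mathbb E_{\mu_\omega}He_l(za)\|\le C\delta^{1/4}\quad(1\le l<k).\tag{B.3}$$
Finally, (3.1) and concentration of Gaussian singular values give $\|G-I\|_{\rm op}\le\sigma^{-2}$ with probability at least $1-1/d$. Let $\mathcal G$ be the intersection of these events.

**The Poincaré constant.** Let $z\sim\nu_\omega$ and condition on $z+\sigma g$. The last $m$ rows of $z$ remain independent of the others, with covariance at most $I$. Let $\pi_y$ be the law of a standard Gaussian in $\mathbb R^r$ given its label $y$. By Bayes' rule, $h=G^{1/2}z_{[n]}$ has law proportional to
$$\exp\Big(\tfrac12\operatorname{tr}(h^\top Kh)+\langle b,h\rangle\Big)\prod_t\mathbf 1\{\|h_t\|\le R\}\,\pi_{y_t}(dh_t),\qquad K=I-(1+\sigma^{-2})G^{-1},$$
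for some $b$. Here $\|K\|_{\rm op}\le4\sigma^{-2}=1/(4R^2)$, and the linear term factorizes over $t$. Lemma B.2 and $\|G^{-1}\|_{\rm op}\le2$ give $\operatorname{Cov}(z\mid z+\sigma g)\preceq4R^2I$.

The negative log-density of $z+\sigma g$ therefore has Hessian
$$\sigma^{-2}I-\sigma^{-4}\operatorname{Cov}(z\mid z+\sigma g)\succeq I/(2\sigma^2).$$
Since $\eta$ has the law of $\tau\Pi(z+\sigma g)a$, it has Poincaré constant $2\sigma^2\tau^2\le2$.

**The moments.** Define $\bar\eta$ like $\eta$, but with $z\sim\mu_\omega$. By (B.3), $\|\mathbb EHe_l(\bar\eta)\|\le C\delta^{1/4}$ for $1\le l<k$. By item 1, the $\chi^2$ divergence of $\bar\eta$ from $\eta$ is at most $2\sqrt\delta$.

For $T$ of order $l$ and norm one, (A.1) gives $\operatorname{Var}F_T(\eta)\le2\Lambda_{l-1}^2$. Cauchy–Schwarz then gives
$$|\mathbb EF_T(\eta)|\le C\delta^{1/4}(1+\Lambda_{l-1}).$$
By induction, $\Lambda_l\le C$ for $l<k$, and the moment bound follows. ∎

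## C Gaussian Approximation

For exactly matching moments, a bound like item 1 below follows from [Fat21, Theorem 2.4 and Lemma 3.2].

**Lemma C.1.** *Let $\eta\in\mathbb R^p$ have Poincaré constant $2$, and suppose that $\|\mathbb EHe_l(\eta)\|\le B\le1$ for $1\le l<k$. Then:*

1. *For $0\le t\le1/2$, we have $\mathrm{TV}\big(t\eta+\sqrt{1-t^2}g,\ \gamma\big)\le C(B+\sqrt p\,t^k)$.*
2. *For every $l\ge0$, we have $\Lambda_l\le(Cp^{1/(2k)})^l$.*

*Proof.* We first show that every smooth $F$ with polynomially bounded derivatives satisfies
$$|\mathbb E\mathcal LF(\eta)|\le CB\sum_{j=1}^{k-1}\|\nabla^jF(\eta)\|_{L^2}+C\sqrt p\,\|\nabla^kF(\eta)\|_{L^2}.\tag{C.1}$$

Choose $P=\sum_{j=1}^{k-1}F_{T_j}$ so that $\mathbb E\nabla^jP(\eta)=\mathbb E\nabla^jF(\eta)$ for $1\le j<k$. These equations form the triangular system
$$T_j+\sum_{j<l<k}\frac{T_l[\mathbb EHe_{l-j}(\eta)]}{(l-j)!}=\mathbb E\nabla^jF(\eta).$$
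Its solution obeys $\|T_j\|\le C\sum_{l=1}^{k-1}\|\nabla^lF(\eta)\|_{L^2}$. Thus $|\mathbb E\mathcal LP(\eta)|$ is bounded by the first term of (C.1).

For $H=F-P$, the derivatives of orders $1,\dots,k-1$ have mean zero, and $\nabla^kH=\nabla^kF$. Applying the Poincaré inequality entrywise gives $\|\nabla^jH\|_{L^2}\le C\|\nabla^kF\|_{L^2}$ for $1\le j\le k$. Since $\mathbb E\nabla H=0$ and $\mathbb E\|\eta-\mathbb E\eta\|^2\le2p$,
$$|\mathbb E\mathcal LH|\le\sqrt{2p}\,\|\nabla H\|_{L^2}+\sqrt p\,\|\nabla^2H\|_{L^2}.$$
This proves (C.1).

For item 1, let $|\varphi|\le1$ and $F_u(x)=\mathbb E\varphi(ux+\sqrt{1-u^2}g)$. Then $\partial_uF_u=\mathcal LF_u/u$, and
$$\nabla^jF_u(x)=\Big(\frac u{\sqrt{1-u^2}}\Big)^j\,\mathbb E\big[\varphi(ux+\sqrt{1-u^2}g)He_j(g)\big].$$
By Bessel's inequality, $\|\nabla^jF_u\|\le\sqrt{j!}\,(2u)^j$ for $u\le1/2$. Apply (C.1) to $F_u$ and integrate against $du/u$ over $(0,t)$.

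For item 2, apply (C.1) to $F_T$ and use $\mathcal LF_T=lF_T$ and (A.1). Adding the Poincaré bound on the standard deviation gives, for $l\ge1$,
$$\Lambda_l\le C\sum_{j=1}^{k-1}\Lambda_{l-j}+C\sqrt p\,\Lambda_{l-k}.$$
The claim follows by induction. ∎

## D Proof of Theorem 3.1

Put $\rho_j=\|V_{j*}\|$ and $c_j=\sqrt d\,Ue_j$, so that $W_{*j}=Ac_j/\sqrt d$.

**One column.** We claim that
$$\mathrm{TV}\big((\omega,Ac_i),(\omega,Ag)\big)\le\varepsilon_i:=C\sqrt{m\wedge n}\,(\rho_i/\tau)^k+C\delta^{1/4}.\tag{D.1}$$
We may assume $t:=\rho_i/\tau\le1/2$, since otherwise the bound is trivial.

Write $e_i=\rho_iVa+\sqrt{1-\rho_i^2}\,e'$, where $a$ and $e'$ are unit vectors and $V^\top e'=0$. Lemma A.1, applied to $\sqrt d\,U[V,e']$, lets us replace $c_i$ by $\rho_iza+\sqrt{1-\rho_i^2}\,g$ at a total variation cost of $C\delta$. By Proposition B.3, we may then assume that $\omega\in\mathcal G$ and $z\sim\nu_\omega$, at a further cost of $C\delta^{1/4}$.

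If $m\le n$, factor $A=A'\Pi$, where $\Pi$ has $m$ orthonormal rows. If $n<m$, take $\Pi=[I_n,0]$; the other $m$ coordinates of $c_i$ are then independent standard Gaussians. In either case, it suffices to compare $\Pi c_i$ with a standard Gaussian in dimension $m\wedge n$. This vector has the law of $t\eta+\sqrt{1-t^2}g$, so Lemma C.1 proves (D.1).

**Two typical columns.** Let $j\ne j'$. By Lemma A.1, $(z,c_j,c_{j'})$ is within $C\delta$ of a Gaussian array with $N$ independent rows. The row covariance $\Sigma$ is the Gram matrix of $(V,e_j,e_{j'})$, so $\|\Sigma-I\|^2=2(\rho_j^2+\rho_{j'}^2)$. Since $\omega$ is generated from $z$, Pinsker's inequality gives
$$\mathrm{TV}\big((\omega,c_j,c_{j'}),(\omega,g,g')\big)\le C\delta+C\sqrt N(\rho_j+\rho_{j'}).\tag{D.2}$$
As $\sum_j\rho_j^2=r$, the average of the right side over all pairs is at most $C\sqrt\delta$.

**Ranks.** Put $\beta=M/d+\delta^{1/6}$. We may assume $\beta<1$. Attach an independent uniform tie-breaker to each score, and order the pairs lexicographically. Choose an $\omega$-measurable threshold that the score of $Ag/\sqrt d$ exceeds with conditional probability exactly $\beta$. Let $I_j$ indicate that coordinate $j$ exceeds it.

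By (D.1), $\mathbb EI_i\le\beta+\varepsilon_i$. By (D.2),
$$\mathbb E\Big(\frac1d\sum_jI_j-\beta\Big)^2\le\frac1d+C\sqrt\delta.$$
Hence $\mathbb P(\sum_jI_j<M)\le C\delta^{1/6}$. If $i\in\mathcal J$, then either $I_i=1$ or $\sum_jI_j<M$. Since $\tau^{-2}\le C\log d$, the theorem follows. ∎

## E Guarantee for Algorithm 1

### E.1 Proof of Theorem 5.1

With probability $1-O(d^{-2})$, the Gram matrix of the $n_0$ inputs, divided by $d$, is entrywise within $C\sqrt{\log d/d}$ of the identity. Condition on such inputs and put $p=1/(4n_0)$.

Any one or two preactivations of a neuron have a Gaussian density that is within a factor $1+o(1)$ of the standard one on the ball of radius $\log d$. The mass outside this ball is smaller than any power of $1/d$. So the neuron fires on a given input with probability $(1+o(1))p$, and on a given pair with probability $(1+o(1))p^2$. It therefore fires on $x_t$ alone with probability at least $p/2$.

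All the neurons $j(t)$ thus exist, except with probability $n_0e^{-m/(8n_0)}\le d^{-3}$. The residuals are almost surely nonzero because of $b_0$. On this event, $W_{j(t)i}/\Delta_t=x_{ti}$.

Writing $V_{i*}=\rho_ia^\top$ with $\|a\|=1$, we have
$$\mathbb Ef_\ell(y_t)He_k(x_{ti})=\rho_i^k\,\mathbb Ef_\ell(y_t)He_k(\langle a,h_t\rangle).$$
Truncate at $|x_{ti}|\le C\sqrt{\log d}$ and apply Bernstein's inequality. Since $n_0\ge\log^{k+1}d$, all the empirical means are within $\varepsilon=C\sqrt{\log d/n_0}$ of their expectations with probability $1-O(d^{-2})$. By (4.1), score $i$ then lies in $[c\rho_i^k-\varepsilon,\ C\rho_i^k+\varepsilon]$.

Suppose that $i$ meets the condition of the theorem with a large enough constant. As $n_0\ge(m\wedge n)/(64\log d)$, we have $c\rho_i^k\ge4\varepsilon$. Every $j$ that scores at least as high as $i$ therefore has $\rho_j^2\ge c'\rho_i^2>r/M$. There are fewer than $M$ such coordinates, so $i$ is kept. ∎

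### E.2 Proof of Theorem 5.2

Put $u=(m\wedge n)^{1/k}$. By Theorem 5.1, with probability $1-1/d$ every discarded row has $\rho_i^2\le C\log^2d/u$. Consequently,
$$\mathbb E\|V|_{\mathcal J^c}\|^2\le\Big(\frac{C\log^2d}u\Big)^{1-q/2}\sum_i\rho_i^q+\frac rd.$$
Together with $\|V\|^2=r$, this gives the upper bound.

For the lower bound, put $\rho^2=1/(u\log^2d)$ and $K=\lfloor\frac12\min\{\rho^{-2},s^{1-q/2}\rho^{-q}\}\rfloor$. Take
$$V_{*1}=\sqrt{1-K\rho^2}\,e_1+\rho\sum_{i=r+1}^{r+K}e_i,\qquad V_{*j}=e_j\quad(2\le j\le r).$$
For large $d$ we have $r+K\rho^q\le s^{1-q/2}$, so $V\in\mathcal V_{q,s}$. By Theorem 3.1, each of the $K$ small rows is discarded with probability at least $1/2-o(1)$. The expected loss is therefore at least $K\rho^2/3\ge c\min\{1,(s\rho^2)^{1-q/2}\}$. ∎

## F Lower Bounds for Joint Rules

Let $r=1$ and $\mathcal E=\{\omega\in\mathcal G\}\cap E_R$. Factor $A=A'\Pi$, where $\Pi$ has $m$ orthonormal rows. Put $Y=\Pi U$ and $\xi=\Pi z$, so that $W=A'Y$.

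Under any prior, $v$ is independent of $(z,\omega)$. Given $(v,z,\omega)$, the matrix $Y$ is uniform subject to $YY^\top=I$ and $\sqrt d\,Yv=\xi$. If $v$ is uniform on the sphere, then $Y$ is uniform and independent of $(z,\omega)$. We write $\mathbb E_Y$ for expectation over uniform $Y$.

### F.1 Proof of Theorem 5.3

Condition on $\omega\in\mathcal G$ and on $E_R$. Then $z\sim\mu_\omega$, and $F$ is a polynomial in $Y$ of degree at most $D$. Let $\lambda$ be the law of $\sqrt d\,Yv$ for uniform $Y$.

**Expectations of polynomials.** Let $H=\sum_{j\le l}F_{T_j}$ be a polynomial on $\mathbb R^m$, where $1\le l\le D$. Proposition B.3 gives
$$|\mathbb EF_{T_j}(\xi)|=\tau^{-j}|\mathbb EF_{T_j}(\bar\eta)|\le2\tau^{-j}\Lambda_j\|T_j\|.$$
By Cauchy–Schwarz and item 2 of Lemma C.1,
$$|\mathbb EH(\xi)|^2\le(Cl\,m^{1/k}\log d)^l\,\mathbb E_\gamma H^2.\tag{F.1}$$

Put $Z(x)=\|x\|^2-m-2$. Gaussian hypercontractivity states that $\|H\|_{L^u}\le(u-1)^{l/2}\|H\|_{L^2}$ for $u\ge2$. With Hölder's inequality, it gives
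$$\mathbb E_\gamma H^2Z^2\le\|H\|_{L^{2+2/l}}^2\|Z\|_{L^{2l+2}}^2\le Cl^2m\,\mathbb E_\gamma H^2.$$
The lower bound in Lemma A.1 and $D^2m\le cd$ now imply $\mathbb E_\lambda H^2\ge\frac12\mathbb E_\gamma H^2$. So (F.1) also holds with $\lambda$ in place of $\gamma$.

**Harmonic expansion.** Let $\mathcal H_l\subset L^2(\lambda)$ consist of the polynomials of degree at most $l$ that are orthogonal to all polynomials of lower degree. Let $H_l\in\mathcal H_l$ represent the functional $H\mapsto\mathbb EH(\xi)$ on $\mathcal H_l$. Then $H_0=1$ and
$$\mathbb E_\lambda H_l^2\le(Cl\,m^{1/k}\log d)^l.$$

Write $Y=\xi v^\top/\sqrt d+Y_\perp$, and average $F$ over the rotations that fix $v$. By the first fundamental theorem for the orthogonal group, the result is a polynomial in $\xi$ and $Y_\perp Y_\perp^\top=I-\xi\xi^\top/d$, of degree at most $D$ in $\xi$. It follows that
$$\mathbb E_1[F\mid\omega,E_R]=\sum_{l=0}^D\mathbb E_Y\big[F(Y)\,\mathbb E_vH_l(\sqrt d\,Yv)\big].$$

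The function $v\mapsto H_l(\sqrt d\,Yv)$ is a spherical harmonic of degree $l$. Indeed, averaging a polynomial in $v$ over the rotations of $\ker Y$ yields a polynomial in $Yv$ of no larger degree, so this function is orthogonal to all lower degrees. Let $P_l$ be the Gegenbauer polynomial of the sphere, with $P_l(1)=1$. The Funk–Hecke formula and Cauchy–Schwarz give
$$\big(\mathbb E_1[F\mid\omega,E_R]-\mathbb E_YF\big)^2\le\mathbb E_YF^2\sum_{l=1}^D\mathbb E_\lambda H_l^2\ \mathbb EP_l(\langle v,v'\rangle),\tag{F.2}$$
where $v,v'$ are independent draws from the sparse prior.

Laplace's formula reads $P_l(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,w_1)^l$, with $w$ uniform on $S^{d-2}$. Hence $|P_l(t)|\le(2|t|)^l+(Cl/d)^{l/2}$. The size of the intersection of the two supports has $j$th factorial moment at most $(s^2/d)^j\le1$, so its $l$th moment is at most $l^l$. Therefore $\mathbb E|P_l(\langle v,v'\rangle)|\le(Cl/s)^l$.

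The sum in (F.2) is thus at most $\sum_{l\ge1}(C\kappa)^l\le2C\kappa$. Given $\mathcal E$, the variable $\omega$ has the same law in both experiments. Average over $\omega$, and apply the result to $F-\mathbb E_0[F\mid\mathcal E]$. ∎

### F.2 Proof of Theorem 5.4

For $\omega\in\mathcal G$, Proposition B.3 gives $\tau^2\mathbb E_{\mu_\omega}\|\xi\|^2\le2\mathbb E\|\eta\|^2\le Cm$. So, with probability $1-o(1)$,
$$\|\xi\|^2\le\min\{d/2,\ \sqrt{ms}\,\log d\}.$$
Condition on such a pair $(\omega,\xi)$. The set $\mathcal J$ is now a fixed function of $Y$.

Consider a reference experiment in which $Y$ is uniform and independent of $(\mathcal S,v)$. Our conditional law is the reference law given $\sqrt d\,Yv=\xi$. Put $\Sigma=\frac dsY_{\mathcal S}Y_{\mathcal S}^\top$, where $Y_{\mathcal S}$ consists of the columns in $\mathcal S$.

In the reference experiment, $\sqrt d\,Yv$ has density
$$\frac{\Gamma(d/2)}{(\pi d)^{m/2}\,\Gamma((d-m)/2)}\Big(1-\frac{\|\xi\|^2}d\Big)^{(d-m-2)/2}\ge C^{-m}e^{-\|\xi\|^2}.$$
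The same formula in dimension $s$ shows that its density given $(Y,\mathcal S)$ is at most $\det\Sigma^{-1/2}$. By Bayes' rule, the conditional law of $(Y,\mathcal S)$ has density at most
$$C^me^{\|\xi\|^2}\det\Sigma^{-1/2}$$
relative to the reference law. This extends from almost every $\xi$ to every $\xi$ in our range, because the conditional law is weakly continuous in $\xi$.

Write a Gaussian $m\times d$ matrix as $Z=(ZZ^\top)^{1/2}Y$, with independent factors. Then $\det(Z_{\mathcal S}Z_{\mathcal S}^\top)=\det(ZZ^\top)\det(Y_{\mathcal S}Y_{\mathcal S}^\top)$. Wishart determinants are products of independent chi-square variables, so in the reference experiment
$$\mathbb E\det\Sigma^{-1}=\Big(\frac sd\Big)^m\prod_{j=1}^m\frac{d-j-1}{s-j-1}\le2^m.$$

Fix $\beta>0$. In the reference experiment $\mathcal J$ is independent of $\mathcal S$, so $|\mathcal S\cap\mathcal J|\ge\beta s$ has probability at most $2^sd^{-\varepsilon\beta s}$. By Cauchy–Schwarz, its conditional probability is at most
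$$C^m\,d^{\sqrt{ms}}\,\big(2^sd^{-\varepsilon\beta s}\big)^{1/2}\to0.$$
Thus $\mathbb E|\mathcal S\cap\mathcal J|=o(s)$. Finally, $\mathbb E\sum_iv_i^4\le3/s$, and Cauchy–Schwarz gives
$$\mathbb E\|v|_{\mathcal J}\|^2\le\sqrt{3\,\mathbb E|\mathcal S\cap\mathcal J|/s}\to0.\qquad∎$$
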